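# Constructing Indecomposable Images via Extinction Away from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask whether an extinction profile of the total variation flow has to overlap the datum it comes from. We show that in the plane it does not. There is a finite union of disjoint discs whose flow is, for some time before extinction, supported at positive distance from all the discs. The scheme of Bungert, Burger and Tenbrinck, which recursively subtracts extinction profiles, therefore removes nothing from this binary image. The effect is stable. On the plane, and on every bounded planar Lipschitz domain with Neumann conditions, there are $L^2$-open sets of zero-mean data from which the scheme removes only an arbitrarily small fraction, however long it runs. Such data are dense with respect to the $L^q$-distance for $1\le q<2$.

## 1 Introduction

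Linear filtering rests on the expansion of a signal into eigenfunctions. Much effort has gone into finding similar expansions for the total variation $J$, whose eigenfunctions have sharp edges. Here an eigenfunction is, up to a factor, an element $p\neq0$ with $p\in\partial J(p)$. Such elements are produced by the gradient flow

$$u'(t)=-p(t),\qquad p(t)\in\partial J(u(t)),\qquad u(0)=f.\tag{GF}$$

In two dimensions, the flow of a zero-mean datum vanishes at a finite time $T$. The strong limits of $u(t)/(T-t)$ as $t\uparrow T$ are eigenfunctions, called *extinction profiles* [3, 9]. Bungert, Burger and Tenbrinck [10] proposed to decompose $f$ by the recursion

$$f_0=f,\qquad f_{n+1}=f_n-c_np_n^*,\qquad c_n=\frac{\langle f_n,p_n^*\rangle}{\|p_n^*\|^2},\tag{S}$$

where $p_n^*$ is an extinction profile of $f_n$. They proved that $f_n\rightharpoonup0$ in the spectral case, in which every $p(t)$ is an eigenfunction. For the two-dimensional total variation they showed a numerical example with a large *indecomposable rest*. To our knowledge, it has not been proved that the exact scheme ever leaves a rest for this functional.

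The scheme stops when a datum is orthogonal to its profile. This suggests a simple question: *must an extinction profile overlap its datum?* There are good reasons to expect so. A linear self-adjoint flow satisfies $\langle f,u(t)\rangle=\|u(t/2)\|^2$. A nonzero minimizer $u$ of $\frac12\|u-f\|^2+tJ(u)$ satisfies $\langle f,u\rangle=\|u\|^2+tJ(u)>0$. In the spectral case one has $\langle f,p^*\rangle=T\|p^*\|^2$ [9]. The explicit profiles of nonnegative data on the line [7] and of planar convex sets [1] overlap their data, too.

We show that the answer is nevertheless no, even for binary images. For a suitable finite union $E$ of disjoint discs, the flow of $\chi_E$ leaves $E$ entirely before it becomes extinct (Theorem 1). On the plane and on bounded Lipschitz domains, this traps the scheme for an open set of data (Theorem 2). Every zero-mean image can be moved into such a trap by a perturbation that is small in $L^q$, $q<2$ (Theorem 3). On the plane, data with a nonzero rest are also dense in $L^2$, provided that profiles are selected consistently when they are not unique (Theorem 4).

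The construction uses many small discs as sources which feed a plateau between them. Related effects are known. Total variation denoising can fill the gap between two discs [11], and the flow releases mass concentrated on a curve at a constant rate [4]. Replacing a source by small inclusions is in the spirit of homogenization in perforated domains [13]. Our localization result, Proposition 3, is an analogue for the flow of the support stability proved for denoising in [12]. We obtain it by an iteration of De Giorgi type.

Section 2 collects the facts on the flow that we need. Section 3 contains the construction, and Section 4 draws the consequences for scheme (S).

## 2 Total Variation Flow and Extinction Profiles

Throughout, $\Omega$ is either $\mathbb R^2$ or a bounded connected open subset of $\mathbb R^2$ with Lipschitz boundary. We put $\mathcal H=L^2(\Omega)$ and $J(u)=|Du|(\Omega)$, and we use standard facts on $BV$ functions from [2]. On a bounded domain, (GF) carries Neumann conditions and preserves the mean $\bar u$. On the plane we put $\bar u=0$, and "constant outside a bounded set" means zero there. In both cases there is $\Lambda>0$ with

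$$\|u-\bar u\|\le\Lambda J(u).\tag{1}$$

With $K=\partial J(0)$ one has $\partial J(u)=\{p\in K:\langle p,u\rangle=J(u)\}$. On the plane, $K$ consists of the functions $\operatorname{div}z\in L^2$ with $\|z\|_\infty\le1$ [5, 12].

We write $S_tf$ for the solution of (GF). The maps $S_t$ are contractions on $\mathcal H$ and satisfy $S_{at}(af)=aS_tf$ for $a>0$. The rescaling $u\mapsto r\,u(x_0+r\,\cdot)$ preserves both the norm and $J$. It therefore commutes with (GF) and leaves $\Lambda$ unchanged.

We also use the flow with a source,

$$v'(t)=F(t)-p(t),\qquad p(t)\in\partial J(v(t)),\qquad v(0)=0.\tag{2}$$

For $F\in L^2(0,t_*;\mathcal H)$ it has a unique solution in $W^{1,2}(0,t_*;\mathcal H)$, and $v(t_*)$ depends continuously on $F$ [8].

Let $p\in\partial J(u)$, $q\in\partial J(w)$ and $m\ge0$. Submodularity of $J$ and the coarea formula give

$$\langle p-q,(u-w)_+\rangle\ge0,\qquad \langle p,(u-m)_+\rangle=J((u-m)_+).\tag{3}$$

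On the plane, $J(u\chi_Q)\le J(u)$ for every compact convex set $Q$. Testing the equation with $u-u\chi_Q$ shows that a solution vanishes outside $Q$ if its datum and source do.

The flow of a convex set is known explicitly. For a closed convex set $G\subset\mathbb R^2$, let $G^r$ be the union of the closed discs of radius $r$ contained in $G$. If $G$ is bounded with nonempty interior and has Cheeger constant $h(G)$, then by [1]

$$S_t(m\chi_G)(x)=\Big(m-\frac t{r(x)}\Big)_+\chi_G(x),\qquad r(x)=\sup\{r\le1/h(G):x\in G^r\}.\tag{4}$$

For $f\ne0$ with $\bar f=0$, let $T=T(f)$ be the extinction time. We admit as an extinction profile *any* weak limit of $S_tf/(T-t)$ along a sequence $t\uparrow T$. If $f_n=0$ or $p_n^*=0$, we put $f_{n+1}=f_n$. Then $\|f_n\|$ is nonincreasing, and a *rest* is a weak cluster point of $(f_n)$.

**Remark 1 (Well-definedness).** If $\Omega$ is bounded, or if $u(t)$ has compact support for some $t<T$, these limits are strong and nonzero. Indeed, by (1) and (3), for large $m$ the norms $\|(\pm u(t)-m)_+\|$ decrease at a rate bounded below until they vanish. Hence $u(t)$ is bounded for $t>0$, and by [6] the flow is Lipschitz in $L^\infty$ near $T$. So $u(t)/(T-t)$ is bounded in $L^\infty$ near $T$, and also in $BV$ because $J(u)=\langle p,u\rangle$. It is therefore precompact in $\mathcal H$. By (1) its norm is at least $1/\Lambda$.

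We close this section with a standard estimate for approximate solutions.

**Lemma 1.** *Let $w\in W^{1,1}(0,\tau;\mathcal H)$ and let $a,b\ge0$ be integrable. Suppose that for almost every $t$ there is $q\in K$ with*

$$\|w'(t)+q\|\le a(t),\qquad J(w(t))-\langle q,w(t)\rangle\le b(t).$$

*Then $\|S_tw(0)-w(t)\|\le\int_0^\tau a+\big(2\int_0^\tau b\big)^{1/2}$ for all $t\le\tau$.*

*Proof.* Let $u(t)=S_tw(0)$ and $p=-u'$. Since $\langle q,u\rangle\le J(u)=\langle p,u\rangle$ and $\langle p,w\rangle\le J(w)$,

$$\frac12\frac d{dt}\|u-w\|^2=\langle q-p,u-w\rangle-\langle w'+q,u-w\rangle\le b+a\|u-w\|.$$

Gronwall's lemma gives the claim. ∎

## 3 A Flow That Becomes Extinct Away from Its Datum

We first construct a flow that withdraws from its sources. We then replace the sources by discs in the datum. This causes a small error in $L^2$, and we finally show that such an error moves the support only slightly.

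### 3.1 The Flow with Sources

The idea is as follows. We feed a regular polygon with many sides through the parts of its boundary near the corners. If a fraction $\beta$ of the boundary is fed, the interior moves with velocity about $4\beta-2$, so it rises only if $\beta>1/2$. When the feeding stops, the flow rounds off the corners. However, the plateau disappears when it has withdrawn from only about half of the boundary. We resolve this conflict by switching off the sources in two groups. The second group keeps the plateau alive while it withdraws from the first.

We put $t_1=100$, $t_2=115$, $t_*=115.9$ and consider sources of the form

$$F(t)=F_1\,\chi_{\{t<t_1\}}+F_2\,\chi_{\{t<t_2\}}.\tag{5}$$

**Proposition 1.** *Let $\Omega=\mathbb R^2$. There are bounded, compactly supported functions $F_1,F_2\ge0$ and a compact convex set $D_0$ with the following properties. The sets $\operatorname{supp}F_1$, $\operatorname{supp}F_2$ and $D_0$ are pairwise disjoint. The solution of (2) with source (5) satisfies $v(t_*)\neq0$, and $v(t_*)$ vanishes outside $D_0$.*

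*Proof.* **Step 1: The sources.** For an even integer $N$ put $\alpha=\pi/N$ and $\kappa=\cos\alpha/\sqrt{1+256\alpha^2}$. Fix $N$ so large that

$$\tan(0.3\alpha)>0.25\tan\alpha,\qquad \tan(0.6\alpha)>0.55\tan\alpha,\qquad 116\,\pi\kappa>115.9\,N\tan\alpha.\tag{6}$$

Let $Q$ be a regular $N$-gon circumscribed about the unit disc, with consecutive vertices $y_1,\dots,y_N$. Let $W_j\supset Q$ be the infinite wedge spanned by the two sides at $y_j$, and let $Z_j(r)=W_j\setminus W_j^r$ be the corner cut off by discs of radius $r$.

For $r\le1$ the set $Z_j(r)$ lies in $Q$, and its points form an angle less than $\alpha$ with $y_j$. It contains the points of the two sides whose distance from $y_j$ is less than $r\tan\alpha$. We define the compact convex set

$$D_0=\bigcap_{j\text{ odd}}W_j^{0.75}\ \cap\bigcap_{j\text{ even}}W_j^{0.45}\ \subset Q.$$

Let $H_1$ be the union of the closed sectors with apex $0$ and half-angle $0.7\alpha$ around the odd vertices. Define $H_2$ likewise, with half-angle $0.4\alpha$ around the even vertices. These sets meet only at $0$. They occupy the fractions $0.35$ and $0.2$ of all directions.

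A point of $\partial Q$ which forms the angle $b\alpha$, $b\le1$, with a vertex has distance $\tan\alpha-\tan((1-b)\alpha)$ from it. By (6), the compact set $(H_1\cup H_2)\cap\partial Q$ is thus disjoint from $D_0$.

Let $\gamma$ be the one-homogeneous function with $Q=\{\gamma\le1\}$. For small $\varepsilon>0$ put $\eta(s)=(s-1+\varepsilon)_+/\varepsilon$ and

$$F_i=2\kappa\,\chi_{H_i\cap Q}\operatorname{div}\big(\eta(\gamma)x\big)=2\kappa\,\chi_{H_i\cap Q}\big(2\eta(\gamma)+\gamma\eta'(\gamma)\big)\ge0.$$

If $\varepsilon$ is small enough, the supports of $F_1,F_2$ and the set $D_0$ are pairwise disjoint. The solution $v$ vanishes outside $Q$, and it is nonnegative by (3).

**Step 2: An upper bound.** Let $H=H(t)$ be the union of those $H_i$ with $t<t_i$, and let $\beta=\beta(t)$ be the fraction of directions it occupies. Define $M$ by $M(0)=0$ and $M'=4\beta-2$. Its slopes on the three time intervals are $0.2$, $-1.2$ and $-2$, so

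$$M(t_1)=20,\qquad M(t_2)=2,\qquad M(t_*)=0.2.$$

We claim that $v(t)\le M(t)$ for $t\le t_*$.

Regard $\chi_H$ as a function of the polar angle $\theta$, and put $\psi(\theta)=4\int_0^\theta(\chi_H-\beta)$. This function has period $4\alpha$, so $|\psi|\le16\alpha$. Consider on $Q$ the field

$$\zeta=\kappa\Big[\big(1-2\chi_H+2\chi_H\eta(\gamma)\big)\,x+\psi(\theta)\,x^\perp\Big].$$

The coefficient of $x$ in the bracket lies in $[-1,1]$, and $|x|\le1/\cos\alpha$. Hence $|\zeta|\le1$. The normal component of $\zeta$ does not jump across the rays bounding $H$. In the interior of $Q$ we therefore have

$$\operatorname{div}\zeta=\kappa(2-4\chi_H)+F+4\kappa(\chi_H-\beta)=F-\kappa M'.$$

The function $\varphi=(v-\kappa M)_+$ vanishes outside $Q$. By (3) and the Gauss–Green formula,

$$\frac12\frac d{dt}\|\varphi\|^2=\int_Q\varphi\operatorname{div}\zeta\,dx-J(\varphi)\le0.$$

So $v\le\kappa M\le M$.

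**Step 3: The corners are cleared.** Fix $j$, and let $G\supset Q$ be a triangle obtained by cutting $W_j$ with a distant line. If $G$ is large enough, then $h(G)\le1$ and $G^r\cap Q=Q\setminus Z_j(r)$ for $r\le1$. The function $r(\cdot)$ in (4) is then at most $r$ on $Z_j(r)$ for $r\le1$, and at least $1$ on $Q\setminus Z_j(1)$.

Let $j$ be odd and put $w(t)=S_{t-t_1}(20\chi_G)$. Then $v(t_1)\le w(t_1)$. On $[t_1,t_*]$ the source is supported in $H_2\cap Q\subset Q\setminus Z_j(1)$, and there

$$w(t)\ge20-(t-t_1)\ge M(t)\ge v(t).$$

By (3) it follows that $\frac12\frac d{dt}\|(v-w)_+\|^2\le\langle F,(v-w)_+\rangle=0$. Thus $v(t_*)\le w(t_*)$. Since $15.9/0.75>20$, this function vanishes on $Z_j(0.75)$.

Let $j$ be even. There is no source after $t_2$, so $v(t_*)\le S_{0.9}(2\chi_G)$. Since $0.9/0.45=2$, this function vanishes on $Z_j(0.45)$. Altogether, $v(t_*)$ vanishes outside $D_0$.

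**Step 4: The plateau survives.** The normal component of $x$ is $1$ on $\partial Q$ and $0$ on rays from the origin. Hence $\int F(t)\,dx$ is $2\kappa$ times the length of $H\cap\partial Q$, which is at least $2\pi\beta$. Moreover, $\langle p,\chi_Q\rangle\le J(\chi_Q)=2N\tan\alpha$. Testing (2) with $\chi_Q$ gives

$$\int v(t_*)\,dx\ge4\pi\kappa\,(0.35\,t_1+0.2\,t_2)-2Nt_*\tan\alpha=2\big(116\,\pi\kappa-115.9\,N\tan\alpha\big).$$

This is positive by (6). ∎

### 3.2 Discs as Sources

A tall disc loses mass at a rate equal to its perimeter. The next result shows that a cloud of such discs acts like a source whose strength is the perimeter per unit area.

**Proposition 2.** *Let $\Omega=\mathbb R^2$. Let $F_1,F_2\in L^2$ be nonnegative and compactly supported in disjoint open sets $U_1,U_2$, and let $v$ solve (2) with source (5). For every $\varepsilon>0$ there are $\rho>0$ and a finite union $E$ of disjoint closed discs such that*

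$$\Big\|S_{t_*}\Big(\frac2\rho\chi_E\Big)-v(t_*)\Big\|<\varepsilon.$$

*Each disc lies in one of the sets $U_j$ and then has radius $\rho t_j$.*

*Proof.* **Step 1: Smoothing.** By continuous dependence we may assume that each $F_j$ is a finite positive combination of indicator functions of non-overlapping closed squares in $U_j$.

Let $p=F-v'$, let $\phi_\sigma$ be a standard mollifier with $0<\sigma<1$, and put

$$w=\phi_\sigma*v,\qquad q=(1-\sigma)\,\phi_\sigma*p,$$

$$a_\sigma=\|w'+q-F\|,\qquad b_\sigma=J(w)-\langle q,w\rangle.$$

We have $0\le b_\sigma\le\langle p,v\rangle-\langle q,w\rangle$. By dominated convergence, $a_\sigma$ and $b_\sigma$ tend to zero in $L^1(0,t_*)$ as $\sigma\to0$. Also $w(t_*)\to v(t_*)$.

Fix $\sigma$. For almost every $t$ we have $q=\operatorname{div}z$, where $z$ is a mollified field with $|z|\le1-\sigma$. The Lipschitz constants of $z$ and $w$ in space are bounded uniformly in $t$. Constants below may depend on $\sigma$, but not on $t$ or $\rho$.

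**Step 2: The discs.** Consider a square on which $F_j$ has the value $c$. Fill it, up to strips of width less than $\ell$, with square cells of side

$$\ell=(2\pi\rho t_j/c)^{1/2},$$

and put a disc of radius $\rho t_j$ at the centre of each cell. Doing this for all squares gives $O(1/\rho)$ cells. We denote their sides by $\ell_i$, their discs by $E_i$, and the radii by $\rho_i=\rho\tau_i$, where $\tau_i\in\{t_1,t_2\}$. For small $\rho$ the discs are disjoint. Put $E=\bigcup_iE_i$ and

$$\tilde w(t)=w(t)+\sum_i\frac2{\rho_i}(\tau_i-t)_+\,\chi_{E_i}.$$

Then $\tilde w(0)=\frac2\rho\chi_E$ and $\tilde w(t_*)=w(t_*)$. We show that $\tilde w$ approximately solves (GF).

**Step 3: The field.** Let $\Xi$ be the gradient of a $\mathbb Z^2$-periodic solution of $\Delta\Gamma=2\pi(\delta_0-1)$. By symmetry its normal component vanishes on the boundary of $[-\frac12,\frac12]^2$. On this square

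$$\Xi(x)=\frac x{|x|^2}+\Xi_0(x),$$

where $\Xi_0$ is smooth and $\operatorname{div}\Xi_0=-2\pi$.

Fix $t$ and call a cell active if $t<\tau_i$. In an active cell, take its centre as the origin and put

$$\xi(x)=z(x)+\frac{\rho_i}{\ell_i}\,\Xi_0\Big(\frac x{\ell_i}\Big).$$

Since $2\pi\rho_i/\ell_i^2=F$ in the cell, we have $\operatorname{div}\xi=q-F$, and the Lipschitz constant of $\xi$ is bounded. For small $\rho$ we also have $|\xi|\le1-\sigma/2$.

We now remove $\xi$ near the disc. Put $k=(4/\sigma)e^{4/\sigma}$. Let $\vartheta$ equal $0$ for $|x|\le4\rho_i/\sigma$, equal $1$ for $|x|\ge k\rho_i$, and be affine in $\log|x|$ in between. Then $|x||\nabla\vartheta|\le\sigma/4$, and $k\rho_i<\ell_i/2$ for small $\rho$. Let $\psi$ be the linear function with $\nabla^\perp\psi=\xi(0)$, so that $|\psi(x)|\le|x|$. Define

$$\tilde z=\vartheta\xi+\psi\nabla^\perp\vartheta+\frac{\rho_i\,x}{\max(|x|,\rho_i)^2}$$

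in each active cell, and $\tilde z=z$ elsewhere.

For $|x|<4\rho_i/\sigma$ only the last term is present. In the remainder of the cell the three terms are bounded by $1-\sigma/2$, $\sigma/4$ and $\sigma/4$. Hence $|\tilde z|\le1$.

Near the boundary of the cell, $\tilde z-z=\frac{\rho_i}{\ell_i}\Xi(x/\ell_i)$, which has zero normal component on that boundary. Inside the cell,

$$\operatorname{div}\big(\vartheta\xi+\psi\nabla^\perp\vartheta\big)=\vartheta\operatorname{div}\xi+\nabla\vartheta\cdot\big(\xi-\xi(0)\big),$$

and the right-hand side is uniformly bounded. Therefore $\tilde q=\operatorname{div}\tilde z$ belongs to $K$, and

$$\tilde q=q-F+\sum_{\tau_i>t}\frac2{\rho_i}\chi_{E_i}+e.$$

Here $e$ is uniformly bounded. It is supported in the discs of radius $k\rho_i$ and in the strips left uncovered in Step 2. These have total area $O(\sqrt\rho)$, so $\|e\|\to0$ as $\rho\to0$, uniformly in $t$. Each cell contributes $O(\rho^{3/2})$ to $\|\tilde z-z\|_{L^1}$, so this norm is $O(\sqrt\rho)$.

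**Step 4: Conclusion.** We have $\|\tilde w'+\tilde q\|\le a_\sigma+\|e\|$. On an active disc $\tilde q=2/\rho_i$, so that $\langle\tilde q,\chi_{E_i}\rangle=J(\chi_{E_i})$ exactly. The triangle inequality for $J$ gives

$$J(\tilde w)-\langle\tilde q,\tilde w\rangle\le J(w)-\langle\tilde q,w\rangle\le b_\sigma+\|\nabla w\|_\infty\|\tilde z-z\|_{L^1}.$$

The claim follows from Lemma 1 by choosing first $\sigma$ and then $\rho$ small. ∎

### 3.3 Exact Localization

We return to general $\Omega$. Let $B_s$ be the open disc of radius $s$ about the origin, and let $\Omega_s=\Omega\setminus\overline{B_s}$. Let $m_s$ be the mean of $u$ over $\Omega_s$, with $m_s=0$ on the plane. Replacing $u$ by $m_s$ on $\Omega_s$ defines an orthogonal projection $P_s$ on $\mathcal H$.

**Lemma 2.** *There are $k\ge4$ and $C>0$, depending only on $\Lambda$, such that the following holds whenever $B_{ks}\subset\Omega$ and $J(u)<\infty$:*

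1. $\|u-P_su\|\le C\,|Du|(\Omega_s)$.
2. $J(P_su)\le J(u)-\frac12\int_{\Omega_s}\big(1-\frac s{|x|}\big)\,d|Du|$.

*Proof.* Ad 1.: Let $\tilde u$ equal $u$ on $\Omega_s$, and let it equal the mean of $u$ over $B_{2s}\setminus B_s$ on $B_s$. The trace and Poincaré inequalities on this annulus give $J(\tilde u)\le C|Du|(\Omega_s)$ with an absolute constant. Now apply (1) to $\tilde u$. This argument only needs $B_{2s}\subset\Omega$.

Ad 2.: By scaling we take $s=1$. Let $I$ denote the integral in the statement. Since $|Du|(\Omega_2)\le2I$, the first part gives $\|u-m_2\|_{L^2(\Omega_2)}\le CI$. We claim that also

$$\|u-m_1\|_{L^2(\Omega_2)}\le CI.\tag{7}$$

On the plane there is nothing to prove. On a bounded domain, consider the field $(1-|x|^{-2})x$, cut off linearly between the radii $2$ and $3$. It vanishes on $\partial B_1$, has divergence $2$ in $B_2\setminus B_1$, and has modulus at most $4(1-1/|x|)$. Integrating it by parts against $|u-m_2|$ yields

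$$2\int_{B_2\setminus B_1}|u-m_2|\,dx\le4I+C\int_{B_3\setminus B_2}|u-m_2|\,dx\le CI.$$

Hence $|\Omega_1|\,|m_1-m_2|\le CI$. As $|\Omega_1|\ge1$, this proves (7), with a constant independent of $k$.

Next use the divergence-free field $x/|x|^2$, cut off linearly between the radii $k/2$ and $k$. For any constant $m$, the outer trace $u^+$ satisfies

$$\int_{\partial B_1}|u^+-m|\le\int_{B_k\setminus\overline{B_1}}\frac{d|Du|}{|x|}+\frac8k\,\|u-m\|_{L^2(B_k\setminus B_{k/2})}.\tag{8}$$

For $m=m_1$ and large $k$, the right-hand side is at most $|Du|(\Omega_1)-I/2$ by (7). It remains to note that

$$J(P_1u)\le|Du|(\overline{B_1})+\int_{\partial B_1}|u^+-m_1|.\qquad ∎$$

**Proposition 3.** *Let $A,A'\subset\mathbb R^2$ be compact convex sets with $A\subset\operatorname{int}A'$, and let $\tau,\Lambda>0$. There are $\delta,R>0$ with the following property. If $\Omega\supset B_R$ satisfies (1) and $f\in L^2(\Omega)$ satisfies $\|f\|_{L^2(\Omega\setminus A)}\le\delta$, then $S_tf$ is constant on $\Omega\setminus A'$ for every $t\ge\tau$.*

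*Proof.* First let $A=\overline{B_a}$ and $A'=\overline{B_b}$, and take $R=kb$. Put $u(t)=S_tf$ and $d_s(t)=\|u(t)-P_su(t)\|$. By Lemma 2, each $d_s$ with $a\le s\le b$ is nonincreasing. For $a\le s<s'\le b$ we have, more precisely,

$$\frac12\frac d{dt}d_s^2=\langle p,P_su-u\rangle\le J(P_su)-J(u)\le-\frac12\Big(1-\frac s{s'}\Big)|Du|(\Omega_{s'})\le-c\,(s'-s)\,d_{s'},$$

where $c>0$ depends only on $\Lambda$ and $b$. Integration from $t$ to $t'$ gives

$$c\,(s'-s)(t'-t)\,d_{s'}(t')\le d_s(t)^2.$$

Let $Y_j$ be the value of $d_s(t)$ at $s=b-2^{-j}(b-a)$ and $t=(1-2^{-j})\tau$. With $L=c(b-a)\tau$ we obtain

$$Y_{j+1}\le4^{j+1}\,Y_j^2/L.$$

Take $\delta=L/16$. Then $Y_0\le\delta$, and induction gives $Y_j\le4^{-j-2}L$. Since $d_b(t)\le Y_j$ for all $j$ and all $t\ge\tau$, the claim follows for concentric discs.

In general, $A$ is the intersection of the closed discs containing it. By compactness there are finitely many pairs of distinct concentric closed discs such that the smaller ones contain $A$ and the intersection of the larger ones lies in $A'$. We apply the first part to each pair. For large $R$ the exteriors of the larger discs have a common open part in $\Omega$, so the constants agree. ∎

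We can now prove the main result.

**Theorem 1.** *Let $\Omega=\mathbb R^2$. There are a finite union $E$ of disjoint closed discs, a compact convex set $D_1$ with $D_1\cap E=\emptyset$, and a time $t_0<T(\chi_E)$ such that*

$$S_t\chi_E=0\quad\text{outside }D_1\qquad\text{for all }t\ge t_0.$$

*In particular, every extinction profile of $\chi_E$ is supported at positive distance from $E$, and scheme (S) gives $f_n=\chi_E$ for all $n$.*

*Proof.* Take $F_1,F_2,D_0$ and $v$ from Proposition 1. Choose a compact convex neighbourhood $D_1$ of $D_0$ and open sets $U_j\supset\operatorname{supp}F_j$ such that $D_1,U_1,U_2$ are pairwise disjoint. Choose $\tau>0$ with $S_\tau v(t_*)\ne0$, and let $\delta$ be given by Proposition 3 for $D_0$, $D_1$ and $\tau$.

Proposition 2 provides $g=\frac2\rho\chi_E$ with $E\subset U_1\cup U_2$ and

$$\|S_{t_*}g-v(t_*)\|<\min\{\delta,\|S_\tau v(t_*)\|\}.$$

By Proposition 3, $S_tg$ vanishes outside $D_1$ for $t\ge t_*+\tau$. By contractivity, $S_{t_*+\tau}g\ne0$. The claim follows with $t_0=\rho(t_*+\tau)/2$. ∎

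**Remark 2.** The indicator function of a disc is an eigenfunction [5]. So $\chi_E$ is a finite sum of mutually orthogonal eigenfunctions, and the scheme finds none of them. The rest is not caused by a lack of eigenfunctions.

## 4 Applications

In this section we show that the failure of (S) is not confined to a single datum or to the plane. We fix $E$, $D_1$ and $t_0$ from Theorem 1, and a compact convex neighbourhood $D$ of $D_1$ that is disjoint from $E$. For a point $x_0\in\Omega$ we write $E(r)=x_0+rE$ and $D(r)=x_0+rD$.

### 4.1 Open Sets of Indecomposable Data

**Theorem 2.** *Let $\Omega$ be the plane or a bounded Lipschitz domain in it, and let $x_0\in\Omega$. There are $\delta,r_0>0$ with the following property. Let $0<r\le r_0$ and $a>0$, and let $f\in L^2(\Omega)$ satisfy*

$$\bar f=0,\qquad\Big\|f-\frac ar\chi_{E(r)}\Big\|\le a\delta.\tag{9}$$

*Then, however the profiles in (S) are chosen, every $p_n^*$ is constant on $\Omega\setminus D(r)$, and*

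$$\|f_n-f\|\le3\,\|f\|_{L^2(D(r))}\qquad\text{for all }n.\tag{10}$$

*The same bound holds for every rest. On the plane, all $r>0$ are admissible.*

*Proof.* By scaling we may take $x_0=0$ and $a=r=1$. The constant $\Lambda$ is unchanged. By the choice of $r_0$ we may assume that $\Omega\supset B_R$ with $R$ as large as we like. In particular, $|\Omega|\ge2|D|$.

Let $w(t)$ be the flow of $\chi_E$ on the plane. Choose $\tau>0$ such that $\mu=\|w(t_0+\tau)\|>0$. Let $\delta_1$ be given by Proposition 3 for $D_1$, $D$, $\tau$ and $\Lambda$, and put $\delta=\frac15\min\{\delta_1,\mu/2\}$.

We first show that the flow on $\Omega$ satisfies

$$\|S_t\chi_E-w(t)\|\le\delta\qquad\text{for }t\le t_0+\tau.\tag{11}$$

Only bounded $\Omega$ needs an argument. Fix $s$ with $E\cup D\subset B_s$. Then $w$ and $p=-w'$ vanish outside $B_s$, and $|\int p\,dx|\le2\pi s$. Put

$$q=p-\frac{\int p\,dx}{|\Omega_s|}\,\chi_{\Omega_s}.$$

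Let $\varphi\in BV(\Omega)$ have mean $m_s$ on $\Omega_s$. Since $p$ is a subgradient on the plane, Lemma 2 gives

$$\langle q,\varphi\rangle=\langle p,(\varphi-m_s)\chi_{B_s}\rangle\le J(P_s\varphi)\le J(\varphi).$$

So $q\in K$. Moreover, $\langle q,w\rangle=J(w)$ and $\|w'+q\|\le2\pi s\,|\Omega_s|^{-1/2}$. For large $R$, Lemma 1 yields (11).

Now let $g$ have zero mean and satisfy $\|g-\chi_E\|\le4\delta$. Then $\|S_tg-w(t)\|\le5\delta$ for $t\le t_0+\tau$. Hence $S_{t_0+\tau}g\ne0$. By Proposition 3, applied to $S_{t_0}g$, the function $S_tg$ is constant on $\Omega\setminus D$ for $t\ge t_0+\tau$. So every extinction profile of $g$ lies in the closed subspace $V$ of functions that are constant on $\Omega\setminus D$.

Let $P$ be the orthogonal projection onto $V$. Since $\bar f=0$ and $|\Omega\setminus D|\ge|D|$, we have $\|Pf\|\le\sqrt2\,\|f\|_{L^2(D)}$. Since $E\cap D=\emptyset$, we have $\|f\|_{L^2(D)}\le\delta$.

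Suppose that $p_0^*,\dots,p_{n-1}^*\in V$. Then $f_n-Pf_n=f-Pf$. Together with $\|f_n\|\le\|f\|$ this gives $\|Pf_n\|\le\|Pf\|$. Therefore

$$\|f_n-f\|=\|Pf_n-Pf\|\le2\|Pf\|\le3\,\|f\|_{L^2(D)}\le3\delta.$$

Thus $f_n$ has zero mean and $\|f_n-\chi_E\|\le4\delta$, so $p_n^*\in V$. The claim follows by induction. The bound passes to weak limits by lower semicontinuity. ∎

**Corollary 1.** *Let $\Omega$ be a bounded Lipschitz domain in the plane and let $r$ be small. The nonzero datum*

$$\chi_{E(r)}-\frac{|E(r)|}{|\Omega\setminus D(r)|}\,\chi_{\Omega\setminus D(r)}$$

*is a fixed point of (S). For the binary image $f=\chi_{E(r)}-|E(r)|/|\Omega|$ one has $\sup_n\|f_n-f\|=O(r^2)\,\|f\|$.*

*Proof.* Both data differ from $\chi_{E(r)}$ by $O(r^2)$ in norm, so (9) holds with $a=r$. The first one vanishes on $D(r)$. For the second one, $\|f\|_{L^2(D(r))}=O(r^3)$, while $\|f\|$ is of order $r$. Now apply (10). ∎

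**Remark 3 (Wrong sign).** A profile can even be negatively correlated with its datum. On the plane take $f=\chi_E-\varepsilon\chi_D$ with small $\varepsilon>0$. By the proof of Theorem 2, the flow survives beyond $t_0$ and its profiles are supported in $D$. By (1) and (3), its negative part vanishes by the time $\Lambda\varepsilon|D|^{1/2}<t_0$. So every profile is nonnegative and supported where $f$ is negative. It is nonzero by Remark 1, and hence $c_0<0$.

### 4.2 Density of Indecomposable Data

The radius $a\delta$ in (9) does not depend on $r$. A single small speck can therefore protect a whole image from the scheme.

**Theorem 3.** *Let $\Omega$ be the plane or a bounded Lipschitz domain in it. Let $h\in L^2(\Omega)$ with $\bar h=0$, let $1\le q<2$, and let $\varepsilon>0$. Then there is a zero-mean datum $\tilde h$ with the following properties:*

1. *$\|\tilde h-h\|_{L^q}<\varepsilon$, and $\tilde h-h$ is constant outside a disc of radius $\varepsilon$.*
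2. *For all zero-mean data $f$ in an $L^2$-neighbourhood of $\tilde h$, and for every choice of profiles,*

$$\sup_n\|f_n-f\|<\varepsilon\min\{1,\|f\|\}.$$

*Proof.* Fix $a>0$ with $a\delta>\|h\|$, and let $\tilde h$ be $h+\frac ar\chi_{E(r)}$ minus its mean. The mean is $O(r)$.

Ad 1.: We have $\|\tilde h-h\|_{L^q}=O(r^{2/q-1})$, and $E(r)$ shrinks to $x_0$ as $r\to0$.

Ad 2.: For small $r$, the datum $\tilde h$ satisfies (9) with strict inequality. As $r\to0$,

$$\|\tilde h\|_{L^2(D(r))}\to0,\qquad\|\tilde h\|\ge\|\tilde h\|_{L^2(E(r))}\to a|E|^{1/2}.$$

So $3\|\tilde h\|_{L^2(D(r))}<\varepsilon\min\{1,\|\tilde h\|\}$ for small $r$. Both strict inequalities persist in a neighbourhood of $\tilde h$, and Theorem 2 applies. ∎

This perturbation is not small in $L^2$. On the plane, a perturbation that is small in $L^2$ still creates a rest if it is placed far away. For this result we call a rule for selecting profiles *consistent* if it assigns the same profile to any two flows that have the same extinction time and coincide shortly before it. This is automatic where profiles are unique.

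**Theorem 4.** *Let $\Omega=\mathbb R^2$, and let the profiles in (S) be selected by a consistent rule. For every compactly supported $h\in L^2$ there is a translate $E'$ of $E$ with the following property. For all but countably many $a>0$, every iterate of $f=h+a\chi_{E'}$ equals $a$ on $E'$. In particular, the data whose rests are all nonzero are dense in $L^2(\mathbb R^2)$.*

*Proof.* Let $B$ be a disc containing $\operatorname{supp}h$ and $E$. Let $B'$ be a distant translate of $B$, and let $E'\subset B'$ be the corresponding translate of $E$. We first show that the two discs do not interact, a fact of the type proved in [5].

Rescale so that the discs have radius $1$, and let their centres be at least $2k$ apart. Let $A_j$ be the complement of the two concentric closed discs of radius $j$. Adding (8) with $m=0$ for both discs gives

$$\int_{\partial B\cup\partial B'}|u^+|\le|Du|(A_1)-\frac12|Du|(A_2)+\frac{16}k\|u\|_{L^2(A_2)}.$$

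Filling both holes as in the first part of Lemma 2 shows that $\|u\|_{L^2(A_2)}\le C|Du|(A_2)$ with an absolute constant. For large $k$ we conclude that

$$J(u\chi_B)+J(u\chi_{B'})\le J(u)\qquad\text{for all }u.$$

Thus the sum of two elements of $K$ supported in $\overline B$ and $\overline{B'}$ lies in $K$. It follows that $S_t(g+g')=S_tg+S_tg'$ whenever $g$ and $g'$ are supported in these two discs.

Let $h_n$ be the iterates of $h$. They are supported in $\overline B$. Take any $a>0$ such that $T'=aT(\chi_E)$ differs from all the numbers $T(h_n)$. Suppose that $f_n=h_n+a\chi_{E'}$, which is true for $n=0$.

If $T(h_n)>T'$, the flows of $f_n$ and $h_n$ coincide after time $T'$. They have the same profile, which vanishes on $E'$. Hence $f_{n+1}=h_{n+1}+a\chi_{E'}$.

If $T(h_n)<T'$, the profile of $f_n$ is a profile of $a\chi_{E'}$. It is supported in $\overline{B'}$, and by Theorem 1 it vanishes on $E'$. So it is orthogonal to $f_n$, and the scheme stays at $f_n$.

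In both cases the iterates equal $a$ on $E'$. Density follows because $a$ can be arbitrarily small. ∎

### 4.3 Outlook: Generic Data and Graphs

Our results concern the continuous isotropic total variation. We do not claim that the rest observed numerically in [10] arises by the same mechanism, and the gap between datum and profile in our example is very small. It would be interesting to know how large this gap can be relative to the size of the profile.

We also leave open whether data with a nonzero rest are dense in $L^2$ on bounded domains, and whether they are generic in $L^2$ in the sense of Baire. In extending Theorem 4, the difficulty is to rule out that the image and the speck become extinct simultaneously at some step.

Finally, in [10] the flow on a graph is started from a few labelled vertices, and its extinction profile is read as a clustering. Theorem 1 shows that in the continuum the cluster found in this way can miss all labelled points. Conditions on the labels that exclude this would be useful for semi-supervised clustering.
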